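# No Spurious Local Minima in Nonconvex Low Rank Problems: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ge, Jin and Zheng proved that the factored objectives of matrix sensing, matrix completion and robust PCA have no spurious local minima and satisfy a quantitative strict saddle property. We give a short proof of all three results, for rectangular and for positive semidefinite matrices. The only outside result is the matrix Bernstein inequality, applied once. For robust PCA, the analysis of the optimal sparse matrix is replaced by one comparison with the true sparse matrix. The hypotheses also become weaker: the factor $\mu^4r^6\kappa^6$ in the sampling rate drops to $\mu^2r^2\kappa^2$, and the factor $\kappa^5$ in the sparsity condition drops to $\kappa$.

## 1 Introduction

A common way to recover a rank $r$ matrix $M^\star$ from incomplete or corrupted data is to write the unknown as $UV^\top$ and run local search on the factors. With complete and exact data, the objective would be

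$$f_0(U,V)=\tfrac12\|UV^\top-M^\star\|_F^2+\tfrac18\|U^\top U-V^\top V\|_F^2. \tag{1}$$

Ge, Jin and Zheng [GJZ17] showed that three standard recovery problems have the same favorable geometry as (1). Their argument for matrix sensing is brief. For matrix completion they bound the rows of approximate stationary points, split into cases by the distance to the solution, and use four concentration estimates. For robust PCA they go through nine lemmas, on an auxiliary factorization problem, perturbed singular vectors and the structure of the best sparse approximation. **Can completion and robust PCA be treated as directly as sensing?** We show that they can, and so reprove the main theorem of [GJZ17].

**Theorem 1 (informal).** *For the factored objectives of matrix sensing, matrix completion and robust PCA, every local minimum recovers $M^\star$, and every other stationary point has a direction of strictly negative curvature.*

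The precise statements are in Section 3. We keep the test introduced in [GJZ17], which combines the first two derivatives of the objective along the line from a solution to the current point. We write each objective as $f_0+g$ and check one inequality for $g$. Two observations make this check short.

In matrix completion, the sampling error is a polynomial of degree four in the rows $a$ of the factor error. It becomes a *quadratic form with fixed coefficients* when each row is replaced by the pair $(a,aa^\top)$. The largest eigenvalue of one random matrix therefore controls it at every point of the space.

In robust PCA, the best sparse matrix fits the data at least as well as the true one does. No other consequence of its optimality is needed. The rest is an entrywise estimate summed over a sparse set.

### 1.1 Related Works

Landscape theorems for sensing go back to [BNS16, PKCS17]. For completion they go back to [GLM16], which introduced the row regularizer used below. Sensing is now understood under weaker isometry conditions [ZBL21, McR26], although these do not cover completion [McR26, Remark 1.8]. Our argument for sensing is essentially that of [GJZ17].

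The closest work on completion, and the simplest earlier proof we know, is by Chen and Li [CL19]. Chen, Li and Ma [CLM22] extend it to rectangular matrices. We take two ideas from these papers: comparing the test with its fully observed version, and letting the regularizer absorb the fourth powers of the row norms. Their proofs split the sampling error into pieces. They bound the pieces with the tangent space isometry theorem of [CR09], a spectral bound for random graphs, and a deterministic inequality based on tensor products of rows. We replace these three ingredients and the splitting by Lemma 7. Its proof is the usual matrix concentration argument for random sampling, as in [Rec11, SS11].

The theorems of [CL19, CLM22] are stated for local minima. With $n$ and $d$ the smaller and larger dimensions, [CLM22] requires $p\gtrsim\max\{\mu r\log d/n,\ \mu^2r^2\kappa^2d/n^2\}$. This is better than our rate by up to a logarithm for square matrices. It does not give the rate of [GJZ17] for very rectangular ones.

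For the robust PCA objective studied here, we know of no earlier proof other than that of [GJZ17]. The works [FS20, GLM26] concern a different objective, with an $\ell_1$ loss. Bounding a product of factors on a sparse support by counting along rows and columns is an idea from [YPCC16], also used in [GJZ17].

**Organization.** Section 2 fixes notation and Section 3 states the theorems. Section 4 proves them for rectangular matrices, and Section 5 deduces the positive semidefinite case. Three short lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The sum of the fourth powers of the row norms of $A$ is $\|A\|_{2,4}^4$.

The matrix $M^\star\in\mathbb R^{d_1\times d_2}$ has rank $r$ and compact SVD $X\Sigma Y^\top$. Its singular values are $\sigma_1\ge\dots\ge\sigma_r>0$, and $\kappa=\sigma_1/\sigma_r$. Let $d=\max\{d_1,d_2\}\ge2$ and $n=\min\{d_1,d_2\}$. For $U\in\mathbb R^{d_1\times r}$ and $V\in\mathbb R^{d_2\times r}$, put

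$$W=\begin{pmatrix}U\\V\end{pmatrix},\qquad W^\star=\begin{pmatrix}U^\star\\V^\star\end{pmatrix}=\begin{pmatrix}X\Sigma^{1/2}\\Y\Sigma^{1/2}\end{pmatrix},\qquad \mathcal W^\star=\{W^\star R: R\in O(r)\}.$$

Every point of $\mathcal W^\star$ satisfies $UV^\top=M^\star$ and $U^\top U=V^\top V$.

We call $M^\star$ *$\mu$-incoherent* if the rows of $X$ and $Y$ have squared norms at most $\mu r/d_1$ and $\mu r/d_2$, respectively. This forces $\mu\ge1$. (Definition 4 of [GJZ17] has $d_1,d_2$ interchanged, but the proofs there use this standard form.) We abbreviate

$$\nu=\mu r\sigma_1,\qquad \tau=\nu/\sqrt{d_1d_2}.$$

### 2.2 Optimality Conditions

**Definition 1** ([GHJY15, GJZ17]). A $C^2$ function $f$ is *$(\theta,\beta,\zeta)$-strict saddle* if each point $W$ satisfies at least one of the following:

1. $\|\nabla f(W)\|_F\ge\theta$;
2. $\lambda_{\min}(\nabla^2f(W))\le-\beta$;
3. $W$ is within Frobenius distance $\zeta$ of a local minimum of $f$.

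The robust PCA objective is a minimum of smooth functions, so it needs a variant.

**Definition 2.** A function $f=\min_S f_S$ is *$(\theta,\beta,\zeta)$-pseudo strict saddle* if, for every $W$ and every $S$ attaining the minimum at $W$, one of the three alternatives holds with $f_S$ in place of $f$ in the first two.

Such an $f_S$ lies above $f$ and agrees with it at $W$. Hence $\nabla f_S(W)=\nabla f(W)$ whenever the latter exists, and Definition 2 implies the property of the same name in [GJZ17]. For the same reason, a local minimum $W$ of $f$ is also a local minimum of $f_S$.

## 3 Low Rank Problems and Our Results

Theorems 2, 3 and 4 below contain Theorems 3, 4 and 5 of [GJZ17], which are the formal version of its main theorem.

### 3.1 Matrix Sensing

The data are linear measurements $\langle A_i,M^\star\rangle$, and the objective is

$$f(W)=\frac1{2m}\sum_{i=1}^m\langle A_i,UV^\top-M^\star\rangle^2+\frac18\|U^\top U-V^\top V\|_F^2. \tag{2}$$

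Let $\rho(M)=\frac1m\sum_i\langle A_i,M\rangle^2-\|M\|_F^2$. The measurements satisfy *$(2r,\delta)$-RIP* if $|\rho(M)|\le\delta\|M\|_F^2$ whenever $M$ has rank at most $2r$.

**Theorem 2.** *Under $(2r,\frac3{20})$-RIP, 1) the local minima of (2) are exactly the points of $\mathcal W^\star$; 2) the objective is $(\epsilon,\sigma_r/32,128\epsilon/\sigma_r)$-strict saddle for every $\epsilon>0$.*

The RIP constant in [GJZ17] is $1/20$, or $1/10$ in the symmetric case.

### 3.2 Matrix Completion

Each entry is observed independently with probability $p$, and $\Omega$ is the set of observed positions. The objective is

$$f(W)=\frac1{2p}\sum_{(i,j)\in\Omega}(UV^\top-M^\star)_{ij}^2+\frac18\|U^\top U-V^\top V\|_F^2+Q(W), \tag{3}$$

where, with $U_i$ and $V_j$ denoting rows,

$$Q(W)=\lambda_1\sum_i(\|U_i\|-\alpha_1)_+^4+\lambda_2\sum_j(\|V_j\|-\alpha_2)_+^4 .$$

**Theorem 3.** *For each $c>0$ there is $C>0$ with the following property. Let $M^\star$ be $\mu$-incoherent, and suppose that for $k=1,2$*

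$$\alpha_k^2\ge\frac{4\mu r\sigma_1}{d_k},\qquad \frac{c\,d_k}{\mu r\kappa}\le\lambda_k\le\frac{10^{-4}\sigma_r}{\alpha_k^2},\qquad p\ge C\,\frac{\mu^2r^2\kappa^2\log d}{n}.$$

*Then with probability at least $1-d^{-10}$, 1) the local minima of (3) are exactly the points of $\mathcal W^\star$; 2) the objective is $(\epsilon,\sigma_r/32,128\epsilon/\sigma_r)$-strict saddle for every $\epsilon>0$.*

This covers the choice $\alpha_k^2=\Theta(\mu r\sigma_1/d_k)$, $\lambda_k=\Theta(d_k/(\mu r\kappa))$ of [GJZ17]. The proof there also takes the constant in $\alpha_k$ large and $\lambda_k\alpha_k^2/\sigma_r$ small. It requires $p\gtrsim\mu^4r^6\kappa^6\log d/n$ and polynomially small $\epsilon$.

### 3.3 Robust PCA

Let $\mathcal S_\alpha$ be the compact set of $d_1\times d_2$ matrices with at most an $\alpha$ fraction of nonzero entries in each row and each column, and with all entries at most $2\tau$ in absolute value. We observe $M^\star+S^\star$, where $S^\star\in\mathcal S_\alpha$. For a slack parameter $\gamma$, the objective is

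$$f=\min_{S\in\mathcal S_{\gamma\alpha}}f_S,\qquad f_S(W)=\frac12\|UV^\top+S-M^\star-S^\star\|_F^2+\frac18\|U^\top U-V^\top V\|_F^2. \tag{4}$$

**Theorem 4.** *Let $M^\star$ be $\mu$-incoherent, $\gamma\ge1$ and $\gamma\alpha\mu r\kappa\le1/2500$. Then 1) the local minima of (4) are exactly the points of $\mathcal W^\star$; 2) the objective is $(\epsilon,\sigma_r/32,128\epsilon/\sigma_r)$-pseudo strict saddle for every $\epsilon>0$.*

In [GJZ17], $\gamma$ must exceed a large constant, the sparsity condition has $\kappa^5$, and $\epsilon$ is polynomially small. The distance bound there has an extra factor $\sqrt\kappa$.

## 4 Framework for Rectangular Problems

**Direction of Improvement.** The three objectives are nonnegative and vanish on $\mathcal W^\star$, so every point of $\mathcal W^\star$ is a global minimum. They are invariant under the isometries $W\mapsto WR$ for $R\in O(r)$, as is each $f_S$. It therefore suffices to examine one point of each orbit. By the polar decomposition of $W^{\star\top}W$, each orbit contains a point of the following kind.

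**Definition 3.** A point $W$ is *aligned* if $W^{\star\top}W$ is symmetric positive semidefinite.

We rotate $W$ and keep $W^\star$ fixed, so that $W^\star$ does not depend on the point or on the sample. Let $\Delta=W-W^\star$, with blocks $\Delta_U$ and $\Delta_V$. For a $C^2$ function $g$, the test of [GJZ17] is

$$K[g]=\nabla^2g(W)[\Delta,\Delta]-4\langle\nabla g(W),\Delta\rangle .$$

It is linear in $g$ and equals $\phi''(1)-4\phi'(1)$, where $\phi(t)=g(W^\star+t\Delta)$. When $\phi(t)=c_0+c_1t+\dots+c_4t^4$, this gives

$$K[g]=-4c_1-6c_2-6c_3-4c_4,\quad\text{which equals } 2c_4-6g(W)\text{ if }c_0=c_1=0. \tag{5}$$

At the point $W^\star+t\Delta$, the product of the two factors is $M^\star+tT+t^2D$, where

$$T=\Delta_UV^{\star\top}+U^\star\Delta_V^\top,\qquad D=\Delta_U\Delta_V^\top.$$

We write $E=T+D=UV^\top-M^\star$. Note that $\|E\|_F^2\le2f_0(W)$.

The next lemma, proved in Appendix B, shows that $f_0$ also controls $\Delta$.

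**Lemma 5.** *If $W$ is aligned, then $\|\Delta^\top\Delta\|_F^2\le16f_0(W)$ and $\sigma_r\|\Delta\|_F^2\le8f_0(W)$.*

**Lemma 6 (Main).** *Let $W$ be aligned and $F=f_0+g$, where $g$ is $C^2$ and*

$$K[g]\le\tfrac32f_0(W). \tag{6}$$

*Then $K[F]\le-\frac{\sigma_r}{16}\|\Delta\|_F^2$. Consequently:*

1. *If $\nabla F(W)=0$ and $W\ne W^\star$, then $\lambda_{\min}(\nabla^2F(W))\le-\sigma_r/16$, so $W$ is not a local minimum of $F$.*
2. *If $\|\nabla F(W)\|_F<\epsilon$ and $\|\Delta\|_F>128\epsilon/\sigma_r$, then $\lambda_{\min}(\nabla^2F(W))\le-\sigma_r/32$.*

*Proof.* The quartic $f_0(W^\star+t\Delta)$ is nonnegative and vanishes at $t=0$, so $c_0=c_1=0$. Using $\|D\|_F^2=\langle\Delta_U^\top\Delta_U,\Delta_V^\top\Delta_V\rangle$ and Lemma 5,

$$c_4=\tfrac12\|D\|_F^2+\tfrac18\|\Delta_U^\top\Delta_U-\Delta_V^\top\Delta_V\|_F^2=\tfrac18\|\Delta^\top\Delta\|_F^2\le2f_0(W). \tag{7}$$

By (5), $K[f_0]\le-2f_0(W)$. Adding (6) and using Lemma 5 again gives $K[F]\le-\frac12f_0(W)\le-\frac{\sigma_r}{16}\|\Delta\|_F^2$. Hence

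$$\nabla^2F(W)[\Delta,\Delta]\le-\tfrac{\sigma_r}{16}\|\Delta\|_F^2+4\|\nabla F(W)\|_F\|\Delta\|_F,$$

which gives both consequences. ∎

To prove each theorem, it remains to verify (6) at every aligned point.

**Normalized Rows.** The two incoherent problems share some notation. Let $u_i,a_i\in\mathbb R^r$ be the $i$-th rows of $U^\star,\Delta_U$ multiplied by $\sqrt{d_1/\nu}$. Let $v_j,b_j$ be the $j$-th rows of $V^\star,\Delta_V$ multiplied by $\sqrt{d_2/\nu}$. Incoherence gives $\|u_i\|,\|v_j\|\le1$. By definition,

$$T_{ij}=\tau(a_i^\top v_j+u_i^\top b_j),\qquad D_{ij}=\tau\,a_i^\top b_j,\qquad \tau^2\sum_{i,j}(\|a_i\|^2+\|b_j\|^2)=\nu\|\Delta\|_F^2. \tag{8}$$

Here and below, $\sum_{i,j}$ runs over all $d_1d_2$ pairs.

### 4.1 Matrix Sensing

*Proof of Theorem 2.* Here $f=f_0+g$ with $g=\frac12\rho(UV^\top-M^\star)$. Both $D$ and $E$ have rank at most $2r$, and $\|D\|_F^2\le4f_0(W)$ by (7). So (5) gives

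$$K[g]=\rho(D)-3\rho(E)\le\tfrac3{20}\big(\|D\|_F^2+3\|E\|_F^2\big)\le\tfrac32f_0(W).\qquad∎$$

### 4.2 Matrix Completion

Put $\xi_{ij}=p^{-1}\mathbf 1_{(i,j)\in\Omega}-1$. Then $f=f_0+g_\Omega+Q$, where

$$g_\Omega(W)=\tfrac12\sum_{i,j}\xi_{ij}(UV^\top-M^\star)_{ij}^2 .$$

We use one lemma for $g_\Omega$ and one for $Q$. They are proved in Appendices A and B, respectively.

**Lemma 7.** *Let $q_{ij}$ be deterministic quadratic forms on $\mathbb R^\ell\times\mathbb R^\ell$ with $|q_{ij}(x,y)|\le\|x\|^2+\|y\|^2$, and let $0<\eta\le1$. With probability at least $1-2d\ell\exp(-3\eta^2pn/8)$,*

$$\sum_{i,j}\xi_{ij}\,q_{ij}(x_i,y_j)\le\eta\sum_{i,j}(\|x_i\|^2+\|y_j\|^2)$$

*simultaneously for all $x_1,\dots,x_{d_1},y_1,\dots,y_{d_2}\in\mathbb R^\ell$.*

**Lemma 8.** *Let $\alpha>0$ and $\psi(w)=(\|w\|-\alpha)_+^4$ on $\mathbb R^r$. If $\|w^\star\|\le\alpha/2$ and $e=w-w^\star$, then*

$$\nabla^2\psi(w)[e,e]-4\langle\nabla\psi(w),e\rangle\le1800\,\alpha^2\|e\|^2-\tfrac12\|e\|^4 .$$

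*Proof of Theorem 3.* For $x=(a,G)$ and $y=(b,H)$ in $\mathbb R^r\times\mathbb R^{r\times r}$, define the quadratic form

$$q_{ij}(x,y)=3(a^\top v_j+u_i^\top b)^2+6(v_j^\top Gb+u_i^\top Ha)+2\langle G,H\rangle .$$

Its coefficients depend only on $W^\star$. Since $\|u_i\|,\|v_j\|\le1$,

$$|q_{ij}(x,y)|\le9(\|a\|^2+\|b\|^2)+4(\|G\|_F^2+\|H\|_F^2)\le9(\|x\|^2+\|y\|^2).$$

Take $x_i=(a_i,a_ia_i^\top)$ and $y_j=(b_j,b_jb_j^\top)$. By (5) and (8),

$$K[g_\Omega]=-\sum_{i,j}\xi_{ij}\big(3T_{ij}^2+6T_{ij}D_{ij}+2D_{ij}^2\big)=-\tau^2\sum_{i,j}\xi_{ij}\,q_{ij}(x_i,y_j). \tag{9}$$

The hypotheses give $4c\sigma_r\le\lambda_k\alpha_k^2\le10^{-4}\sigma_r$, so $c<10^{-4}$. Apply Lemma 7 to the forms $-q_{ij}/9$, with $\ell=r+r^2$ and $\eta=c/(18\mu r\kappa)$. We have $2d\ell\le d^5$, so for $C=40(18/c)^2$ the failure probability is at most $d^{-10}$.

Now $\|x_i\|^2=\|a_i\|^2+\|a_i\|^4$, and likewise for $y_j$. On the event of Lemma 7, every $W$ therefore satisfies

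$$
\begin{aligned}
K[g_\Omega]&\le9\eta\big(\nu\|\Delta\|_F^2+d_1\|\Delta_U\|_{2,4}^4+d_2\|\Delta_V\|_{2,4}^4\big)\\
&\le\tfrac c2\sigma_r\|\Delta\|_F^2+\tfrac{\lambda_1}2\|\Delta_U\|_{2,4}^4+\tfrac{\lambda_2}2\|\Delta_V\|_{2,4}^4 .
\end{aligned}\tag{10}
$$

The rows of $U^\star$ and $V^\star$ have norms at most $\alpha_1/2$ and $\alpha_2/2$, respectively. Summing Lemma 8 over the rows gives

$$K[Q]\le0.18\,\sigma_r\|\Delta\|_F^2-\tfrac{\lambda_1}2\|\Delta_U\|_{2,4}^4-\tfrac{\lambda_2}2\|\Delta_V\|_{2,4}^4 .$$

When we add this to (10), the fourth powers cancel. For aligned $W$, Lemma 5 then yields

$$K[g_\Omega+Q]\le\tfrac3{16}\sigma_r\|\Delta\|_F^2\le\tfrac32f_0(W).\qquad∎$$

### 4.3 Robust PCA

*Proof of Theorem 4.* Let $W$ be aligned, let $S$ attain the minimum in (4) at $W$, and put $Z=S-S^\star$. Since $S^\star\in\mathcal S_{\gamma\alpha}$, we have $\|E+Z\|_F\le\|E\|_F$. By the triangle inequality,

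$$\|Z\|_F^2\le4\|E\|_F^2\le8f_0(W). \tag{11}$$

With $S$ held fixed, $f_S=f_0+g$ for $g=\langle UV^\top-M^\star,Z\rangle+\frac12\|Z\|_F^2$. By (5),

$$K[g]=-\langle4T+6D,Z\rangle .$$

Let $\omega_{ij}=\tau^2(\|a_i\|^2+\|b_j\|^2)$. From (8) and $|Z_{ij}|\le4\tau$ we get $T_{ij}^2\le2\omega_{ij}$ and $|D_{ij}Z_{ij}|\le2\omega_{ij}$. Hence

$$|(4T_{ij}+6D_{ij})Z_{ij}|\le\tfrac18Z_{ij}^2+32T_{ij}^2+12\omega_{ij}\le\tfrac18Z_{ij}^2+76\,\omega_{ij}.$$

The support of $Z$ occupies at most a $2\gamma\alpha$ fraction of each row and each column. By (8), the sum of $\omega_{ij}$ over this support is at most $2\gamma\alpha\nu\|\Delta\|_F^2$. Summing over the support and using (11) and Lemma 5,

$$K[g]\le\tfrac18\|Z\|_F^2+152\,\gamma\alpha\mu r\kappa\,\sigma_r\|\Delta\|_F^2\le f_0(W)+\tfrac{\sigma_r}{16}\|\Delta\|_F^2\le\tfrac32f_0(W).$$

Lemma 6 with $F=f_S$ gives the pseudo strict saddle property. If $W$ is a local minimum of $f$, then it is a local minimum of $f_S$, so $W=W^\star$ by the same lemma. ∎

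## 5 Handling Symmetric Matrices

Suppose $M^\star$ is positive semidefinite, and take $V^\star=U^\star$. The symmetric objectives of [GJZ17] are the restrictions $\tilde f(U)=f(U,U)$ of (2), (3) and (4). For completion, their regularizer with parameters $(\alpha,\lambda)$ corresponds to $\alpha_1=\alpha_2=\alpha$ and $\lambda_1=\lambda_2=\lambda/2$. The following corollary contains their Theorems 8, 12 and 15.

**Corollary 9.** *Theorems 2, 3 and 4 hold for $\tilde f$, with $\{U^\star R:R\in O(r)\}$ in place of $\mathcal W^\star$. In Theorem 3 one may also sample the pairs $i\le j$ independently and take $\Omega$ symmetric.*

*Proof.* Rotate $U$ so that $U^{\star\top}U\succeq0$, and set $V=U$. Then $W$ is aligned, and $\tilde f(U^\star+t\Delta_U)=f(W^\star+t\Delta)$ for all $t$. Section 4 therefore gives

$$\nabla^2\tilde f(U)[\Delta_U,\Delta_U]-4\langle\nabla\tilde f(U),\Delta_U\rangle=K[f]\le-\tfrac{\sigma_r}{16}\|\Delta_U\|_F^2,$$

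with $f_S$ in place of $f$ for robust PCA. Both conclusions follow as in Lemma 6.

If $\Omega$ is symmetric, the terms $(i,j)$ and $(j,i)$ of (9) are equal. Apply Lemma 7 with $\eta/2$ to the forms $-q_{ij}/9$ for $i<j$, $-q_{ii}/18$ for $i=j$, and $0$ for $i>j$. Only the independent variables $\xi_{ij}$ with $i\le j$ then occur. This gives (10) again, once $C$ is multiplied by four. ∎

## 6 Conclusions

All six landscape theorems of [GJZ17] follow from inequality (6). It holds at every aligned point, so the proof needs no preliminary localization of the stationary points. This is also why $\epsilon$ is unrestricted. We have not revisited the running time corollary that [GJZ17] draws from these theorems, or its extension to noisy sensing, and we have not optimized the constants.

## A Concentration

We use the matrix Bernstein inequality [Tro12, Theorem 1.4]. Let $X_k$ be finitely many independent, mean zero, symmetric $N\times N$ random matrices. Suppose $\|X_k\|\le L$ almost surely and $\|\sum_k\mathbb EX_k^2\|\le v$. Then for $\eta>0$,

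$$\Pr\Big[\lambda_{\max}\Big(\sum_kX_k\Big)\ge\eta\Big]\le N\exp\Big(-\frac{\eta^2/2}{v+L\eta/3}\Big).$$

*Proof of Lemma 7.* Stack the vectors $\sqrt{d_2}\,x_i$ and $\sqrt{d_1}\,y_j$ into one vector $z$ of length $(d_1+d_2)\ell$. Let $P_{ij}$ be the linear map $z\mapsto(x_i,y_j)$. Then $\|P_{ij}\|^2\le1/n$. Also $\|z\|^2=\sum_{i,j}(\|x_i\|^2+\|y_j\|^2)$, which says that $\sum_{i,j}P_{ij}^\top P_{ij}=I$.

Let $C_{ij}$ be the symmetric matrix of $q_{ij}$, so that $\|C_{ij}\|\le1$, and set $B_{ij}=P_{ij}^\top C_{ij}P_{ij}$. Then

$$q_{ij}(x_i,y_j)=z^\top B_{ij}z,\qquad\|B_{ij}\|\le\frac1n,\qquad B_{ij}^2\preceq\frac1nP_{ij}^\top P_{ij}.$$

The event in the lemma is exactly $\lambda_{\max}(\sum_{i,j}\xi_{ij}B_{ij})\le\eta$. The $\xi_{ij}$ are independent with mean zero, $|\xi_{ij}|\le1/p$ and $\mathbb E\xi_{ij}^2\le1/p$. So Bernstein's inequality applies with $L=v=1/(pn)$. For $\eta\le1$ it gives the stated probability. ∎

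## B Auxiliary Inequalities

Lemma 5 is a rectangular form of [GJZ17, Lemma 6], whose distance bound goes back to [TBSSR16]. The first step of the proof is a standard identity; see for example [McR26, (24)]. The second step obtains both bounds at once from the sum and difference factorization familiar from [PS70].

*Proof of Lemma 5.* Let $N=WW^\top-W^\star W^{\star\top}$ and $J=\operatorname{diag}(I_{d_1},-I_{d_2})$. The off-diagonal blocks of $N$ are $E$ and $E^\top$. Also $W^\top JW=U^\top U-V^\top V$ and $W^{\star\top}JW^\star=0$. Hence

$$\|N\|_F^2=4\|E\|_F^2+\langle N,JNJ\rangle=4\|E\|_F^2+\|W^\top JW\|_F^2-2\|W^{\star\top}JW\|_F^2\le8f_0(W).$$

Let $P=W+W^\star$, so that $2N=P\Delta^\top+\Delta P^\top$. By alignment, $P^\top\Delta=W^\top W-W^{\star\top}W^\star$ is symmetric. Therefore

$$\langle P^\top P,\Delta^\top\Delta\rangle=2\|N\|_F^2-\|P^\top\Delta\|_F^2\le16f_0(W).$$

Alignment also gives

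$$P^\top P=\Delta^\top\Delta+4W^{\star\top}W\succeq\Delta^\top\Delta,\qquad P^\top P\succeq W^{\star\top}W^\star=2\Sigma\succeq2\sigma_rI .$$

Substituting each of these into the previous inequality proves the two claims. ∎

*Proof of Lemma 8.* Put $s=\|e\|$ and $h=(\|w\|-\alpha)_+$, so that $s-\frac32\alpha\le h\le s$. We first show that the left side of the lemma is at most $12h^2s^2-13h^3s$.

If $h=0$, the gradient and Hessian of $\psi$ vanish at $w$, and this is clear. Suppose $h>0$. Then $\nabla\psi(w)=4h^3w/\|w\|$. The Hessian has eigenvalue $12h^2$ along $w$ and eigenvalue $4h^3/\|w\|\le4h^2$ on $w^\perp$. The angle $\theta$ between $w$ and $e$ is acute because $\|w^\star\|<\|w\|$. The line through $w$ and $w^\star$ is at distance $\|w\|\sin\theta$ from the origin, so $\sin\theta\le\|w^\star\|/\|w\|\le\frac12$. Thus $4\langle\nabla\psi(w),e\rangle=16h^3s\cos\theta\ge13h^3s$, which gives the bound.

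By convexity, $h^3\ge s^3-3s^2(s-h)\ge s^3-\frac92\alpha s^2$. Hence

$$12h^2s^2-13h^3s\le-s^4+60\,\alpha s^3\le1800\,\alpha^2s^2-\tfrac12s^4 .\qquad∎$$
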